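\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newcommand{\name}{\textsf{Info-Commit}}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\cP}{\mathcal P}
\newcommand{\VK}{\mathrm{VK}}
\newcommand{\View}{\mathrm{View}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{\name\ Revisited:\\ Privacy from a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem on \name, the information-theoretic polynomial commitment protocol of Sahraei, Avestimehr and Ali. We keep their protocol and its assumptions: the initializer is trusted, the private polynomial has $d=s^2$ uniform coefficients in $\Fq$ with $\gcd(s,q-1)=1$, and the verifier takes two keys of $c$ points each from a set of size $r(s-1)$ that it may not query. We read every message as the restriction of a bivariate polynomial to a line. Privacy then follows from the formula for the dimension of a sum of two subspaces. The proof also gives sharper constants. After $m$ adaptive queries, the verifier has learned at most $m^2+c^2$ field symbols, and exactly this many if the queries are distinct and $m+c\le s$. A false answer to a query that is independent of the keys is accepted with probability at most $r^{-c}$.
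\end{abstract}

\section{Introduction}
Suppose that a server owns a secret polynomial and sells its evaluations. A customer wants evidence that all the answers come from one polynomial, and the server wants this evidence to disclose almost nothing. \name\ \cite{SAA} meets both demands against computationally unbounded parties, using a trusted party only at the start.

The main theorem of \cite{SAA} asserts that the protocol is correct, efficient, sound and private. Most of its proof concerns privacy. For a polynomial with $d$ coefficients, each answer contains $2\sqrt d$ symbols, yet $m$ answers reveal only $O(m^2)$ symbols about the polynomial. Our aim is to obtain this cancellation directly.

\subsection{Our contributions}
We prove all of \cite[Theorem 1]{SAA} in its original model, which is recalled in Section~\ref{sec:statement}. The analysis has the following features.
\begin{enumerate}
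\item {\bf Simplicity.} Given the verifier's view, the polynomial is uniform on a coset of a sum $U+W$ of two subspaces. The factor theorem gives the dimensions of $U$, $W$ and $U\cap W$, and privacy follows.
\item {\bf Sharper bounds.} With the protocol's security parameters $c$ and $r$, the leakage bound improves from $(m+c)^2$ to $m^2+c^2$. This is exact for distinct queries when $m+c\le\sqrt d$. The soundness bound improves from $2r^{-c}+r^{-2c}$ to $r^{-c}$.
\item {\bf Adaptive privacy.} In the privacy proof, each query may depend on the commitment and on all earlier answers. No separate lemma is needed for this.
\end{enumerate}

\subsection{Related work}
Polynomial commitments were introduced by Kate, Zaverucha and Goldberg \cite{KZG} under computational assumptions. Rivest \cite{Rivest} used a trusted initializer to obtain unconditionally secure commitments. The verification test of \name\ descends from INTERPOL \cite{INTERPOL}, in which the polynomial is public.

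Our tools are classical. Restrictions of a random bivariate polynomial to axis-parallel lines are the shares in the verifiable secret sharing of Ben-Or, Goldwasser and Wigderson \cite{BGW}; see \cite{AL} for a full analysis and \cite{TD} for other schemes based on lines. Computing an observer's uncertainty as a dimension is familiar from wire-tap coding \cite{OW}. Lemma~\ref{lem:dim} below is folklore. What we add is the application of these tools to \name.

\subsection{Relation with the original analysis}
The only earlier proof of the theorem that we know is the one in \cite{SAA}. It establishes privacy by a chain of conditional entropy calculations and three lemmas. These bound the rank of two stacked Kronecker products, bound the entropy of one projection of a random matrix given another, and handle queries that depend on the commitment. Our argument replaces the chain and the three lemmas. For correctness, efficiency and the root count behind soundness we follow \cite{SAA}, except that we remove a union bound.

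{\bf Organization.} Section~\ref{sec:statement} fixes the model and Section~\ref{sec:overview} explains the idea. Section~\ref{sec:formal} states the protocol and the theorem, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}
\label{sec:statement}

\subsection{Preliminaries}
We write $H_q$ for entropy in base $q$, and $t_+=\max(t,0)$. As in \cite{SAA}, let $d=s^2$, where $s\ge2$ and $\gcd(s,q-1)=1$. Then $x\mapsto x^s$ permutes $\Fq$. In particular, for $I\subseteq\Fq$ the set $I^s=\{x^s:x\in I\}$ has the same size as $I$.

Let $\cP$ be the $d$-dimensional space of polynomials in $\Fq[y,z]$ of degree less than $s$ in each variable. We identify $f(x)=\sum_{k<d}a_kx^k$ with
\begin{equation}
F(y,z)=\sum_{0\le i,j<s}a_{si+j}\,y^iz^j\in\cP ,
\end{equation}
so that $f(x)=F(x^s,x)$.

\subsection{Polynomial commitment and verification}
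A prover holds $f$, and a verifier wants its values. They agree on positive integers $r,c$ and on a \emph{prohibited set} $S\subset\Fq$ with $|S|=r(s-1)\ge c$. The verifier's key consists of points of $S$, and all queries lie outside $S$. These two rules bind even a dishonest verifier, since the initializer and the prover can check them. Asymptotic statements treat $c$ as a constant, and running times count field operations.

For \emph{soundness}, the verifier is honest and its query is independent of its key. The prover may commit to any polynomial and reply in any way.

For \emph{privacy}, the prover is honest and $(a_0,\dots,a_{d-1})$ is uniform on $\Fq^d$. As in the analysis of \cite{SAA}, leading coefficients are allowed to vanish. The verifier may choose its key and its successive queries by any randomized strategy. Its view, denoted $\View$, consists of its coins, its key, and all messages that it sends or receives.

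Neither party is computationally bounded.

\section{An Overview of the Proof}
\label{sec:overview}
The prover draws a uniform mask $G\in\cP$ and sets $M=F+G$. The commitment reveals $M$ on $c$ lines of the form $y=\text{const}$, and $G$ on $c$ lines of the form $z=\text{const}$. The $m$ answers use the opposite directions: they reveal $M$ on $m$ lines $z=\text{const}$, and $G$ on $m$ lines $y=\text{const}$.

The verifier can compute $F=M-G$ wherever a line of $M$ meets a line of $G$. The prohibited set prevents two such lines from coinciding. They therefore meet only in a $c\times c$ grid and an $m\times m$ grid, which suggests a leakage of $c^2+m^2$ symbols. To prove this, we count the changes to $M$ and $G$ that are invisible on their respective lines.

\section{Formal Description of \name}
\label{sec:formal}
Here are the four algorithms of \cite{SAA} in our notation.

\begin{alg}[{\bf Commit}]
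The prover draws its key $G$ uniformly from $\cP$, independently of $F$, and sets $M=F+G$. The verifier's key is a pair $K_v=(L,T)$ of uniformly random $c$-element subsets of $S$. The initializer privately receives $F$, $G$ and $K_v$. It gives the verifier alone the verification key
\[
\VK=\Big(\big(M(\lambda^s,z)\big)_{\lambda\in L},\ \big(G(y,\theta)\big)_{\theta\in T}\Big).
\]
\end{alg}

\begin{alg}[{\bf Eval}]
On a query $x\notin S$, the prover returns $val=(v,u)$, where $v(y)=M(y,x)$ and $u(z)=G(x^s,z)$.
\end{alg}

\begin{alg}[{\bf Verify}]
A reply is a pair $(\hat v,\hat u)$ of univariate polynomials of degree less than $s$. It is accepted if and only if
\begin{equation}
\label{eq:test}
\begin{aligned}
\hat v(\lambda^s)&=M(\lambda^s,x)&&\text{for all }\lambda\in L,\\
\hat u(\theta)&=G(x^s,\theta)&&\text{for all }\theta\in T.
\end{aligned}
\end{equation}
The verifier computes the right-hand sides from $\VK$.
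\end{alg}

\begin{alg}[{\bf Recovery}]
After accepting, the verifier outputs $\hat v(x^s)-\hat u(x)$.
\end{alg}

To compare with \cite{SAA}, let $\mathbf A$ and $\mathbf B$ be the coefficient matrices of $F$ and $G$. The coefficients of $\VK$ form the matrices $\boldsymbol\Gamma=\boldsymbol\Lambda(\mathbf A+\mathbf B)$ and $\boldsymbol\Omega=\mathbf B\boldsymbol\Theta^{\mathrm T}$ of that paper. The coefficients of $v$ and $u$ form its vectors $\mathbf v$ and $\mathbf u$.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:statement}, \name\ has the following properties.
\begin{itemize}
\item An honest reply is always accepted, and the output is $f(x)$.
\item In each evaluation round, the prover takes time $O(d)$ and the verifier takes time $O(\sqrt d)$.
\item For every prover,
\begin{equation}
\label{eq:sound}
\Pr\big((\hat v,\hat u)\text{ is accepted},\ (\hat v,\hat u)\ne(v,u)\big)\le r^{-c}.
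\end{equation}
\item For every verifier that makes $m$ queries, with any key and possibly adaptively,
\begin{equation}
\label{eq:private}
H_q(a_0,\dots,a_{d-1}\mid\View)\ge d-m^2-c^2 .
\end{equation}
Equality holds if the queries are distinct and $m+c\le s$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem 1]{SAA}. The entropy considered there is conditioned only on $\VK$ and the pairs $(x_i,val_i)$. It thus lies between $d-m^2-c^2$ and $d$, and is $d-O(m^2)$. A key with repeated points yields only part of the information given by some valid key, so the lower bound \eqref{eq:private} covers such keys too.

{\bf Adaptivity.} The second theorem of \cite{SAA}, in which the prover is told the verdicts, also holds with the improved constant. The proof is in the Appendix.

\begin{theorem}
\label{thm:feedback}
In the same model, suppose that an honest verifier makes fixed queries $x_1,\dots,x_m\notin S$ and announces its verdict after each one. The probability that it ever accepts a false reply is at most $mr^{-c}$.
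\end{theorem}

\section{The Analysis of \name\\ (Proof of Theorem~\ref{thm:main})}
\label{sec:analysis}

\noindent{\bf Correctness.} The pair $(v,u)$ satisfies \eqref{eq:test} by definition, and
\[
v(x^s)-u(x)=M(x^s,x)-G(x^s,x)=f(x).
\]

\noindent{\bf Efficiency.} Computing an $s$th power, or evaluating a univariate polynomial of degree less than $s$, takes time $O(s)$. The prover performs $O(s)$ such steps and the verifier performs $O(c)$. Their running times are $O(s^2)=O(d)$ and $O(cs)=O(\sqrt d)$.

\smallskip
\noindent{\bf Soundness.} Condition on $F$, $G$, $x$ and the prover's coins. This fixes the reply, while $L$ and $T$ remain uniform. Suppose that $\hat v\ne v$. The polynomial $\hat v-v$ has at most $s-1$ roots, and $\lambda\mapsto\lambda^s$ is injective. Hence at most $s-1$ points $\lambda\in S$ satisfy $\hat v(\lambda^s)=v(\lambda^s)$. Acceptance requires $L$ to consist of such points, which has probability at most
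\[
\binom{s-1}{c}\Big/\binom{r(s-1)}{c}\le r^{-c}.
\]
If instead $\hat v=v$ and $\hat u\ne u$, acceptance requires $T$ to consist of roots of $\hat u-u$, and the same bound applies. Averaging gives \eqref{eq:sound}.

\smallskip
For privacy we need one lemma. For $I,J\subseteq\Fq$, let $Z(I,J)$ be the subspace of all $P\in\cP$ such that $P(\alpha,z)$ is the zero polynomial for every $\alpha\in I$, and $P(y,\beta)$ is the zero polynomial for every $\beta\in J$.

\begin{lemma}
\label{lem:dim}
$\dim Z(I,J)=(s-|I|)_+\,(s-|J|)_+$.
\end{lemma}
\begin{proof}
By the factor theorem in each variable, the elements of $Z(I,J)$ are exactly the products
\[
R(y,z)\prod_{\alpha\in I}(y-\alpha)\prod_{\beta\in J}(z-\beta),
\]
where $R$ is a linear combination of the monomials $y^iz^j$ with $0\le i<s-|I|$ and $0\le j<s-|J|$. Counting these monomials gives the formula.
\end{proof}

\noindent{\bf Privacy.} Since $(F,G)$ is uniform on $\cP^2$, so is $(M,G)$. Condition on the verifier's coins, which are independent of this pair. The key $(L,T)$ is now fixed, and each query is a function of the preceding messages.

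Fix a view, produced by some pair $(M_0,G_0)$. Let $X$ be its set of queries and $n=|X|\le m$. Put
\[
U=Z(L^s,X),\qquad W=Z(X^s,T).
\]
A pair $(M,G)$ produces this view if and only if
\begin{equation}
\label{eq:fibre}
M-M_0\in U\quad\text{and}\quad G-G_0\in W .
\end{equation}
Indeed, \eqref{eq:fibre} says that the two pairs give the same $\VK$ and the same answers at the points of $X$. By induction on the rounds, they then also lead to the same queries.

Given the view, $(M,G)$ is therefore uniform on a coset of $U\times W$. The nonempty fibers of a linear map all have the same size, so $F=M-G$ is uniform on a coset of $U+W$. Its entropy given this view is $\dim(U+W)$.

The set $X$ is disjoint from $L$ and $T$, because it avoids $S$. Hence in
\[
U\cap W=Z\big((L\cup X)^s,\ T\cup X\big)
\]
both sets have size $c+n$. If $c,n\le s$, Lemma~\ref{lem:dim} gives
\begin{align*}
\dim(U+W)&=\dim U+\dim W-\dim(U\cap W)\\
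&\ge 2(s-c)(s-n)-(s-c-n)^2\\
&=d-c^2-n^2,
\end{align*}
with equality when $c+n\le s$. If $c>s$ or $n>s$, the last expression is negative, so it is still a lower bound. Averaging over views proves \eqref{eq:private} and its case of equality. \hfill$\square$

\section{Conclusions}
\label{sec:conclusion}
We have reproved the guarantees of \name\ under their original assumptions. Once the messages are read as restrictions to lines, soundness is a count of roots and privacy is a count of monomials. The second count is exact for $m\le\sqrt d-c$ distinct queries. In this range, the leakage of $m^2+c^2$ symbols can be reduced only by changing the protocol.

\appendices
\section{Soundness with Feedback\\ (Proof of Theorem~\ref{thm:feedback})}
We use the standard device of considering the first successful forgery. Fix $F$, $G$ and the prover's coins. Define a reference run in which the prover is told ``accept'' exactly when its reply is correct. The $m$ replies in this run do not depend on $K_v$.

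The real verifier accepts every correct reply, so the real run has the same replies as the reference run up to and including the first false reply that is accepted. If such a reply exists, it is therefore one of the at most $m$ false replies of the reference run. By \eqref{eq:sound}, each of these passes \eqref{eq:test} with probability at most $r^{-c}$. A union bound completes the proof. \hfill$\square$

\end{document}
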